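# Recovering Route Flows from Arc Counts by Tolling, for Markovian Traffic with Avoidable Junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic counters report how many commuters use each arc of a network, but not which routes they follow. Route flows are therefore usually inferred from a parametric choice model. This work shows that variation in tolls can take the place of such a model. We consider any directed network and any unknown mixture of commuters with different origins, destinations and additive private arc costs. Each commuter either takes a shortest path or makes Markovian arc choices on an acyclic subnetwork. We assume a common value of time, observed travel times, unrestricted tolls, and that each commuter can avoid any one intermediate node. We prove that one explicit linear formula then recovers the flow on every path from the counts on its first arc, at almost every cost vector. For logit commuters with known subnetworks and no private costs, this identifies the distribution of the entropy parameter $\beta$ in each origin-destination pair that has a choice of route. Two quantitative results hold when the authority can set total arc costs directly. For logit mixtures with bounded $\beta$ and exponentially fast diversion, $T$ noisy counts estimate the flow on a path with a fixed number $k$ of junctions at the minimax rate $(\ln T)^{2k}/\sqrt T$. For finitely many shortest-path types with fixed demand, integer costs and no ties, polynomially many exact counts recover all route flows.

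## I. Introduction

An authority that prices a road network would like to know whose trips it is charging and how those commuters make their choices. Its most readily available data are arc counts, which add together commuters of many kinds. A single vector of counts is typically consistent with many assignments of commuters to routes.

Chiu and Sastry [1] meet this difficulty in learning optimal tolls under the Markovian traffic equilibrium [2], [3]. On an acyclic network with one origin-destination (OD) pair, they estimate the entropy parameter $\beta$ from the way traffic splits at a node. They leave open networks with several OD pairs and two-way roads, where the traffic on an arc mixes different histories and destinations. Existing methods separate this mixture by modeling it. They impose maximum entropy [4], a distribution such as independent Poisson route flows [5], [6], or a parametric equilibrium model [7], [8]. Toll experiments are used in [9], [10], but there the aim is to induce desired arc flows.

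This work shows that toll experiments separate the mixture without any model of its composition. Under the assumptions of Section II, we prove the following results.

1. **Identification.** A linear formula recovers all route flows, and hence the OD matrix, from arc counts (Theorem 1). It contains no behavioral parameter. Entropy parameters and distributions of private costs can then be identified one OD pair at a time, under the conditions of Corollary 1.
2. **Optimal rate.** For logit mixtures with bounded $\beta$ and exponentially fast diversion, the flow on a fixed path can be estimated within a polylogarithmic factor of the parametric rate. We determine the exact power of the logarithm (Theorem 2).
3. **Efficient reconstruction.** For $K$ shortest-path types with fixed demand, integer costs and no ties, all route flows can be computed with a number of experiments polynomial in $K$ and the input size (Theorem 3).

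The proofs start from an observation about Bellman's equation. A commuter upstream of a node responds to the tolls on its outgoing arcs only through her cost-to-go at that node. A small surcharge on one outgoing arc therefore lowers the node toll needed to divert her, in proportion to her probability of taking that arc. This gives a Slutsky-type symmetry for each travel history separately. The symmetry is linear in the flows, so it survives arbitrary mixing. Integrating over the commuters who are marginal at each toll level parallels the method of marginal treatment effects [11].

The closest results lie in demand estimation. Sher and Kim [12] generically identify distributions of combinatorial valuations, and thereby bundle demand, from item-level demand. Wang [13] treats product-level shares in a random coefficient model of bundles. Our result exploits the structure of paths, gives a closed formula, and needs no genericity of the population. Goldberg, Lock and Marmolejo-Cossío [14] efficiently learn unit-demand buyers from aggregate demand queries, which corresponds to a network of parallel arcs. Our Lemma 2 extends their two-point "delta query" to networks and combines it with sparse Möbius inversion as in [15].

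Section II gives the model. Section III presents the inversion formula and two algorithms, which Section IV analyzes. Section V works through an example, and Section VI concludes. Complete proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $e_a$ for a standard unit vector. For an arc set $S$, $\mathbf 1_S$ is its indicator vector and $c(S)=\sum_{a\in S}c_a$. For a node $i$, $\mathbf 1_i$ is the indicator vector of the arcs leaving $i$.

## II. Preliminaries

### A. Setup

Let $G=(I,A)$ be a finite directed graph, possibly with cycles and parallel arcs. The head of arc $a$ is $j_a$. All paths are simple. Commuters face a common cost vector $c\in(0,\infty)^A$, the sum of travel times and tolls.

A commuter's *type* specifies an origin $o$, a destination $d\ne o$, a subnetwork $B\subset A$ that is a union of $o$–$d$ paths, and private costs $\delta\in\mathbb R^A$. The $o$–$d$ paths in $B$ are her *routes*. She may also have the option to stay home, which we model as a private $o$–$d$ arc of fixed cost that is neither tolled nor counted. Her type also specifies one of two choice rules.

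- **Markovian.** The subnetwork $B$ is acyclic. At each node $i\neq d$ she draws an independent, integrable noise vector $\epsilon^i$ with a density. She takes the arc attaining the minimum in
$$V_i=\mathbb E\min_{a\in B\text{ leaving }i}\big(c_a+\delta_a+\epsilon^i_a+V_{j_a}\big),\qquad V_d=0 .$$
Gumbel noise gives a *logit* commuter with entropy parameter $\beta$. She takes route $\rho$ with probability proportional to $e^{-\beta(c+\delta)(\rho)}$ [2], [3].
- **Shortest-path.** She picks uniformly among the routes minimizing $(c+\delta)(\rho)$. Here $B$ may contain cycles, in which case we require $\delta\ge0$.

A *population* is a finite measure on types, with choice probabilities jointly measurable in the type and $c$. The model of [1] has a single logit type with $\delta=0$.

For a path $P$, let $f_P(c)$ be the mass of commuters whose route contains $P$, and $r_P(c)$ the mass whose route equals $P$. The arc counts are $w_a=f_{(a)}$, and $c\mapsto w(c)$ is the *loading map*. Inclusion-exclusion over the extensions of $P$ gives
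$$r_P=f_P-\sum_a f_{aP}-\sum_b f_{Pb}+\sum_{a,b}f_{aPb}.\tag{1}$$

**Assumption 1 (Avoidable Junctions).** For every type and every node $i\notin\{o,d\}$, some route of that type avoids $i$.

The assumption holds on every network if all commuters can stay home.

### B. Tolls and Equilibrium

Call $c$ *regular* if almost every shortest-path commuter has a unique cheapest route. By Fubini's theorem, almost every $c$ is regular. Each $f_P$ is continuous at regular points.

Let the latency functions $s_a$ be strictly increasing. An equilibrium under the toll $p$ is a flow $w$ generated by the commuters' choices at costs $s(w)+p$. For regular $c$, the toll $p=c-s(w(c))$ makes $w(c)$ an equilibrium. It is the only one, because each type's arc usage is a supergradient of her concave expected cost [2] and $s$ is strictly increasing.

An authority that records counts and travel times under all tolls, including negative ones, therefore observes the loading map almost everywhere.

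### C. Estimation Problem

The authority knows $G$ but not the population, and wants to learn the route flows. Theorem 1 asks only whether the loading map determines them.

Theorems 2 and 3 count *queries*, in which the authority posts a cost vector $c$ and observes $w(c)$, with or without noise. One query corresponds to one day on which the toll on each arc is $c_a$ minus the arc's current travel time.

## III. Main Algorithms

### A. Inversion Formula

We begin with the symmetry described in the introduction. It does not require Assumption 1.

**Lemma 1.** Let $Pb$ be a path, where $P$ is nonempty and ends at node $i$. For every population, every $c$ and all $Y,h>0$,
$$\int_0^Y\!\big[f_P(c+y\mathbf 1_i)-f_P(c+y\mathbf 1_i+he_b)\big]dy=\int_0^h\!\big[f_{Pb}(c+te_b)-f_{Pb}(c+te_b+Y\mathbf 1_i)\big]dt .$$

*Proof (Sketch).* For one commuter, both sides are the same integral over her cost-to-go at $i$. See Appendix A. ∎

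The lemma extends a known path flow by one arc. From now on, fix a path $P=(a_0,\dots,a_k)$ with $k\ge1$. Let $i_j$ be the tail of $a_j$, so that $i_1,\dots,i_k$ are the junctions of $P$.

**Theorem 1.** Under Assumption 1, at every regular $c$,
$$f_P(c)=\lim_{h\downarrow0}\lim_{Y\to\infty}\frac1{h^k}\int_{[0,Y]^k}\sum_{S\subset[k]}(-1)^{|S|}\,w_{a_0}\Big(c+\sum_{j\in[k]}y_j\mathbf 1_{i_j}+h\sum_{j\in S}e_{a_j}\Big)dy.\tag{2}$$
Consequently, if two populations satisfy Assumption 1 and their loading maps agree almost everywhere, then their route flows agree almost everywhere. They agree everywhere if all commuters are Markovian.

*Proof (Sketch).* Apply Lemma 1 at each junction. Assumption 1 makes the boundary terms vanish. See Appendix B. ∎

Formula (2) reads one counter and changes costs only at the junctions of $P$. It does not otherwise depend on the network.

**Remark 1.** Assumption 1 cannot be dropped. Suppose all routes of a commuter pass through $i$. Replace her by one commuter from $o$ to $i$ and another from $i$ to $d$, with the same private costs and noise. The route flows change, but the loading map does not.

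### B. Entropy Parameter Estimation

Once route flows are known, each OD pair can be studied as if it were alone in the network. This answers the identification part of the question in [1] for populations satisfying Assumption 1. No lower bound on $\beta$ is needed.

**Corollary 1.** Let Assumption 1 hold. Fix an OD pair whose commuters cannot stay home and share a known acyclic subnetwork with at least two routes. The other commuters may have arbitrary types. The loading map determines the pair's demand. If that demand is positive, the loading map also determines:

- (a) the distribution of $\beta$ within the pair, if its commuters are logit with $\delta=0$;
- (b) both $\beta$ and the joint distribution of the route differences $\delta(\rho)-\delta(\rho')$, if $\delta$ is bounded and its commuters are logit with a common $\beta\in(0,\infty]$, where $\infty$ means shortest-path.

*Proof (Sketch).* In both cases a route flow is the convolution of the unknown distribution with a known kernel. See Appendix C. ∎

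### C. Algorithm Overview

Algorithm 1 evaluates (2) from noisy counts. It samples the integral at random and replaces the finite differences by a stable differentiation rule. Its inputs $\bar\beta$ and $\gamma$ are the bounds defined in Section IV.

> **Algorithm 1: Path Flow Estimation**
>
> **Data:** $P$, $c$, $\bar\beta$, $\gamma$, and $T\ge2$.
>
> 1. Set $Y=\gamma^{-1}\ln T$, $N=\lceil\log_2T\rceil$ and $\alpha=\min\{1/(4k\bar\beta),\ \min_jc_{a_j}/2\}$. Set $\theta_l=(2l-1)\pi/(2N)$ for $l\in[2N]$.
> 2. For $t=1,\dots,T$:
>    - For each $j\in[k]$, independently draw $y_j$ uniformly from $[0,Y]$, and draw $l_j=l$ with probability $1/(4N^2\sin^2(\theta_l/2))$.
>    - Post $c+\sum_j\big(y_j\mathbf 1_{i_j}+\alpha\sin(\theta_{l_j})e_{a_j}\big)$.
>    - Let $X^t$ be $(-1)^{l_1+\dots+l_k}$ times the observed count on $a_0$.
> 3. Return $\hat f=(YN/\alpha)^k\,T^{-1}\sum_tX^t$.

The cost of this approach is at least exponential in $k$. Algorithm 2 avoids that growth in the following setting.

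**Assumption 2 (Finitely Many Types).** There are at most $K$ types, of arbitrary unknown masses. All are shortest-path types, and none can stay home. The vectors $c\ge1$ and $\delta\ge0$ are integral, and $c+\delta\le U$ for a known $U$.

For node tolls $y\in\mathbb Z_{\ge0}^I$, put $c(y)=c+\sum_iy_i\mathbf 1_i$. Let $D_\tau(y)$ be the union of the cheapest routes of type $\tau$ at $c(y)$.

A *block* is an acyclic union of paths from a source to a sink that contains two distinct, internally disjoint such paths. For a connected arc set $H$, let $\operatorname{cyc}(H)$ be the dimension of its undirected cycle space.

**Lemma 2.** Under Assumption 2, for any block $H$ and any $y$, the mass $M(H,y)$ of the types with $H\subset D_\tau(y)$ can be computed with $O(K|A|)$ exact queries.

*Proof (Sketch).* Two nearby queries detect the commuters who are indifferent between two disjoint paths. Möbius inversion handles the remaining arcs. See Appendix F. ∎

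Algorithm 2 follows commuters downstream, raising each node toll just enough to make them indifferent to a detour. A *state* $(y,H,R)$ records the tolls $y$, the arcs $H$ among which these commuters are indifferent, and the part $R$ of their original route found so far.

> **Algorithm 2: Route Reconstruction**
>
> 1. Number the arcs $1,\dots,|A|$. Add $2^{-a}$ to $c_a$, and measure costs in units of $2^{-|A|}$.
> 2. For each arc $a$, start from the state $(0,\{a\},\{a\})$ with mass $w_a(c)$. Process each state $(y,H,R)$ of positive mass as follows, where $v$ is the sink of $H$.
>    - Raise the toll at $v$ and locate the jumps in the counts by bisection, as specified in Appendix G. Each jump gives an integer toll $\lambda\ge1$ and a direction $z\in\{0,\pm1\}^A$.
>    - For each jump, form $y'=y+\lambda e_v$, $H'=H\cup\operatorname{supp}z$ and $R'=R\cup\{b:z_b=-1\}$.
>    - Keep $(y',H',R')$ if $H'$ is a block, $\operatorname{cyc}(H')=\operatorname{cyc}(H)+1$, and $R'$ is a source-sink path of $H'$ with $v$ in its interior. Each distinct kept triple is a child state of mass $M(H',y')$.
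>    - Add the mass not passed to children to $F_\rho$ (initially zero), where $\rho$ is the part of $R$ from $a$ onward.
> 3. Return $r_\rho=F_\rho-\sum_bF_{b\rho}$ for each $\rho$ with $F_\rho>0$.

## IV. Error and Query Analysis

Fix $G$, $P$, $c$ and constants $\bar\beta,\gamma,\Lambda>0$. Let $\mathcal P$ be the set of populations of mass at most one, made up of logit commuters with $\beta\le\bar\beta$, such that
$$f_P(c+y\mathbf 1_{i_j})\le\Lambda e^{-\gamma y}\qquad\text{for all }y\ge0,\ j\in[k].\tag{3}$$
Condition (3) is a quantitative form of avoidability. OD pairs, subnetworks and private costs are otherwise arbitrary. In the next theorem, each query returns every arc count plus independent $\mathcal N(0,1)$ noise.

**Theorem 2.**

- (a) On every network and for every population in $\mathcal P$, Algorithm 1 satisfies
$$\big(\mathbb E|\hat f-f_P(c)|^2\big)^{1/2}\le C\,\frac{(\ln T)^{2k}}{\sqrt T},$$
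where $C$ depends only on $k,\bar\beta,\gamma,\Lambda$ and $\min_jc_{a_j}$.
- (b) Let $\gamma\le\bar\beta$. For every $k$ there are a network, a path with $k$ junctions and a constant $C'>0$ such that, for all large $T$, every adaptive estimator using $T$ queries has
$$\sup_{\mathcal P}\,\mathbb E|\hat f-f_P(c)|\ge C'\,\frac{(\ln T)^{2k}}{\sqrt T}.$$

*Proof (Sketch).* Each junction costs one factor $\ln T$ for integration and one for differentiation. Private costs that oscillate at frequency of order $\ln T$, with bypass costs spread over a range of the same order, show that both factors are necessary. See Appendices D and E. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, and let each type have a unique cheapest route at $c$. On any directed network, Algorithm 2 returns all nonzero route flows $r_\rho(c)$ using
$$O\big(K^3|I|^2(|A|+\ln U)\big)$$
exact queries and polynomially many arithmetic operations. Each posted cost has $O(|A|+\ln U)$ bits.

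*Proof (Sketch).* Each new toll adds exactly one cycle to a commuter's cheapest subnetwork. A jump in the counts reveals that cycle, and Lemma 2 rejects false matches. See Appendix G. ∎

**Remark 2.** The constant in Theorem 2(a) does not depend on the size of the network or the number of OD pairs, but it grows at least exponentially with $k$. Theorem 3 is polynomial even for long routes. It also applies with one type per commuter, so aggregate counts need not hide individual routes from whoever sets the tolls.

## V. An Example

Take parallel arcs $a_0,b_0$ from node 0 to node 1, parallel arcs $a_1,b_1$ from node 1 to node 2, and a bypass from 0 to 2. Compare two populations, each with two shortest-path types of mass $1/2$. The table lists $c+\delta$ on $(a_0,b_0,a_1,b_1,\text{bypass})$.

| Population | First type | Second type | Routes used |
|---|---|---|---|
| 1 | $(1,3,1,3,5)$ | $(3,1,3,1,5)$ | $a_0a_1$ and $b_0b_1$ |
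| 2 | $(1,3,3,1,5)$ | $(3,1,1,3,5)$ | $a_0b_1$ and $b_0a_1$ |

The populations have identical counts. In both, the users of $a_0$ move to the bypass when the toll at node 1 reaches 3.

Now add a surcharge $h<2$ on $a_1$. The threshold falls to $3-h$ in the first population and stays at 3 in the second. Formula (2) returns $f_{a_0a_1}=1/2$ and $0$ respectively, which are the true values.

## VI. Conclusion and Future Work

When junctions are avoidable, the response of arc counts to tolls determines the route flows of any mixture of Markovian and shortest-path commuters of the kind defined in Section II. We obtained the optimal estimation rate for a class of logit mixtures, and a polynomial algorithm for finitely many shortest-path types.

The results do not cover heterogeneous values of time, route costs that are not sums over arcs, or commuters who revisit nodes. The experiments also use tolls large enough to divert traffic, and we prove no regret bound. A natural next question is how much welfare must be given up to learn route flows to a given accuracy.

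## Appendix

### A. Proof of Lemma 1

By Fubini's theorem it suffices to treat one type of unit mass. Both sides vanish if none of her routes contains $P$, or if $b\notin B$. Otherwise $i\notin\{o,d\}$.

We will find a bounded function $g$ and a nondecreasing Lipschitz function $v$ such that, at costs $c+y\mathbf 1_i+te_b$,
$$f_P=g(v(t)+y),\qquad f_{Pb}=g(v(t)+y)\,v'(t).\tag{4}$$
The first equation will hold for each $t$ and almost every $y$, and the second for each $y$ and almost every $t$. A change of variables then shows that both sides of the lemma equal
$$\int_{v(0)}^{v(h)}[g(x)-g(x+Y)]\,dx .$$

*Markovian types.* Let $v(t)$ be the value of $V_i$ at $y=0$. Since $B$ is acyclic, the values downstream of $i$ do not depend on $(y,t)$. Hence $V_i=v(t)+y$. Since the noise has a density, the probability of choosing $b$ at $i$ is $v'(t)$.

By backward induction, the values and choice probabilities at all other nodes depend on $(y,t)$ only through $V_i$. The probability of traversing $P$ is determined by the choices at nodes preceding $i$, so it equals $g(V_i)$ for some $g$. The choice at $i$ is independent of the earlier choices, which gives (4).

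*Shortest-path types.* Let $\ell$ be the cost of a cheapest $o$–$i$ path. Let $\ell'\le\infty$ be the cost of a cheapest route avoiding $i$. Neither depends on $(y,t)$. Write $v(t)+y$ for the cost of a cheapest $i$–$d$ path. The function $v$ has slope one up to at most one kink and is constant afterward.

If $\ell+v(t)+y>\ell'$, no cheapest route visits $i$.

If $\ell+v(t)+y<\ell'$, every concatenation of a cheapest $o$–$i$ path and a cheapest $i$–$d$ path is simple. Otherwise $B$ has a cycle, so costs are positive, and shortcutting at a repeated node gives a route avoiding $i$ of cost less than $\ell'$. These concatenations are therefore exactly the cheapest routes, and the two halves of a uniformly chosen one are independent. Away from the kink, the second half starts with $b$ with probability $v'(t)$.

Thus (4) holds in both cases with $g(x)=\kappa\,\mathbf 1\{x<\ell'-\ell\}$, where $\kappa$ is the fraction of cheapest $o$–$i$ paths that end with $P$.

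It remains to consider $\ell+v(t)+y=\ell'$. For fixed $t$ this occurs at no more than one $y$. For fixed $y$ it occurs at no more than one $t$, or on the interval where $v$ is constant. In the interior of that interval no cheapest $i$–$d$ path uses $b$, so both sides of the second equation in (4) vanish. ∎

### B. Proof of Theorem 1

For bounded measurable $g$, define
$$\mathsf T_jg(c)=\int_0^Y[g(c+y\mathbf 1_{i_j})-g(c+y\mathbf 1_{i_j}+he_{a_j})]\,dy,$$
$$\mathsf A_jg(c)=\int_0^hg(c+te_{a_j})\,dt,\qquad\Delta_jg(c)=g(c)-g(c+Y\mathbf 1_{i_j}).$$
These operators commute. Lemma 1 says that $\mathsf T_jf_{(a_0,\dots,a_{j-1})}=\mathsf A_j\Delta_jf_{(a_0,\dots,a_j)}$. By induction,
$$\mathsf T_1\cdots\mathsf T_k\,w_{a_0}=\mathsf A_1\cdots\mathsf A_k\,\Delta_1\cdots\Delta_k\,f_P .\tag{5}$$
The left side is the integral in (2).

We claim that $f_P(c'+Y\sum_{j\in S}\mathbf 1_{i_j})\to0$ as $Y\to\infty$, for every $c'$ and every nonempty $S\subset[k]$. Consider a type with a route containing $P$. Such a route pays $|S|$ of the tolls. By Assumption 1, another route pays at most $|S|-1$. A shortest-path commuter therefore stops using $P$ for large $Y$.

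For a Markovian commuter, let $n_i$ be the least number of tolled arcs on an $i$–$d$ path. Integrability of the noise and backward induction give $V_i=n_iY+O(1)$. An arc leaving $i$ that begins no path attaining $n_i$ is thus chosen with probability tending to zero. Every route containing $P$ pays more than $n_o$ tolls, so it uses such an arc. Dominated convergence over types proves the claim.

Hence the right side of (5) tends to $\mathsf A_1\cdots\mathsf A_kf_P(c)$. Dividing by $h^k$ and using continuity at regular $c$ gives (2).

If two loading maps agree almost everywhere, so do the left sides of (5) for each fixed $(h,Y)$. Take the limits along sequences and apply (1). For Markovian populations, continuity extends the equality to every $c$. ∎

### C. Proof of Corollary 1

The flows $r_\rho$ on $o$–$d$ routes come only from the given pair, and they sum to its demand. Normalize that demand to one.

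Adding differences of node potentials to the costs on $B$ changes none of the pair's choices. Since $B$ is acyclic, every vector in $\mathbb R^B$ can be made positive in this way. Thus $r_\rho$ is determined almost everywhere on $\mathbb R^B$, and everywhere when $\beta$ is finite.

(a) Choose two routes $\rho,\rho'$ that separate and rejoin only once. Set $c(\rho)-c(\rho')=t$, and send the costs of all other arcs to infinity. Then
$$r_\rho\to\mathbb E\,(1+e^{\beta t})^{-1}=\mathbb P(\zeta/\beta>t),$$
where $\zeta$ is an independent standard logistic variable. This determines the law of $\ln|\zeta|-\ln\beta$. The characteristic function of $\ln|\zeta|$ is analytic near the real line, so its zeros are isolated. Division determines the law of $\ln\beta$.

(b) Choose a route $\rho$ with an arc $b$ that some other route avoids. As $t\to\infty$, boundedness of $\delta$ gives $r_\rho(c+te_b)=\Theta(e^{-\beta t})$ for finite $\beta$. For $\beta=\infty$ this flow is eventually zero. So $\beta$ is determined.

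Extend $\rho$ to a spanning tree of $B$ directed toward $d$, and let $E$ be the set of remaining arcs. Use potentials to make $c$ and $\delta$ vanish on the tree, and regard both as vectors in $\mathbb R^E$. Then $r_\rho(c)=\mathbb E\,\Phi(c+\delta)$, where $\Phi(u)$ is the known probability of choosing $\rho$ at costs $u$. The function $\Phi$ is positive on the positive orthant. Moreover,
$$\Phi(u)\le\exp\big(\beta'\min_{\rho'}u(\rho')\big),$$
where $\beta'=\beta$ if $\beta$ is finite and $\beta'=1$ otherwise.

The convex hull of the route indicators, restricted to $E$, has nonempty interior. Indeed, $B$ carries a strictly positive unit flow, whose values on $E$ can be perturbed freely. For $x$ in this interior, $x\cdot u-\min_{\rho'}u(\rho')$ is at least a positive multiple of $\|u\|$. Hence $\int\Phi(u)e^{-\beta'x\cdot u}du$ is finite and positive, and
$$\int r_\rho(c)\,e^{-\beta'x\cdot c}dc=\mathbb E\big[e^{\beta'x\cdot\delta}\big]\int\Phi(u)\,e^{-\beta'x\cdot u}du .$$
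The moment generating function of the bounded vector $\delta\in\mathbb R^E$ is therefore known on an open set. This determines its law, and with it the law of the route differences. ∎

### D. Proof of Theorem 2(a)

Put $W(y,t)=w_{a_0}\big(c+\sum_jy_j\mathbf 1_{i_j}+\sum_jt_je_{a_j}\big)$. For complex $t$ with all $|t_j|\le2\alpha$, each logit route weight is multiplied by some $e^\omega$ with $|\omega|\le1/2$. This factor has modulus at most $e^{1/2}$ and real part at least $e^{-1/2}\cos(1/2)$. So $W(y,\cdot)$ is analytic and bounded by 4 on that polydisc.

Identity (5) does not use Assumption 1. Dividing it by $h^k$ and letting $h\downarrow0$ gives
$$\Delta_1\cdots\Delta_kf_P(c)=(-1)^k\int_{[0,Y]^k}\partial_{t_1}\cdots\partial_{t_k}W(y,0)\,dy .\tag{6}$$

A toll $Y$ at a junction of $P$ multiplies the weight of the routes containing $P$ by $e^{-\beta Y}$, and the total weight by at least $e^{-\beta Y}$. Such a toll therefore cannot increase $f_P$. By (3), the left side of (6) is within $2^k\Lambda/T$ of $f_P(c)$.

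Riesz's formula [16] states that every trigonometric polynomial $q$ of degree at most $N$ satisfies
$$q'(0)=\sum_{l=1}^{2N}\frac{(-1)^{l+1}q(\theta_l)}{4N\sin^2(\theta_l/2)},\qquad\text{where}\quad\sum_{l=1}^{2N}\frac1{4N\sin^2(\theta_l/2)}=N .$$
Substitute $t_j=\alpha\sin\theta$ in each variable. If $W(y,\cdot)$ were a polynomial of degree at most $N$ in each variable, $\mathbb E\hat f$ would equal the right side of (6).

By Cauchy's estimates, truncating the Taylor series of $W(y,\cdot)$ to these degrees changes it by at most $k2^{k+1-N}$ on $[-\alpha,\alpha]^k$. The truncation preserves the mixed derivative at zero. Therefore
$$|\mathbb E\hat f-f_P(c)|\le\frac{2^k\Lambda+k2^{k+1}(YN/\alpha)^k}{T},\qquad\operatorname{Var}\hat f\le\frac{2(YN/\alpha)^{2k}}{T}.$$
Both $Y$ and $N$ are $O(\ln T)$, which proves the bound. ∎

### E. Proof of Theorem 2(b)

Rescale costs so that $\bar\beta=1$ and $\gamma\le1$. Below, $L\ge2$ is a large parameter, and $C$ denotes constants that do not depend on $L$.

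*The network.* For $j=0,\dots,k$, join node $j$ to node $j+1$ by parallel arcs $a_j,b_j$. Add a bypass from $0$ to $k+1$, and let $P=(a_0,\dots,a_k)$. All commuters are logit with $\beta=1$ and travel from $0$ to $k+1$. A type $(x_0,\dots,x_k,z)$ has $c+\delta$ equal to $x_j$ on $a_j$, zero on $b_j$, and $z$ on the bypass.

Let $\sigma(x)=(1+e^x)^{-1}$ and $V(x)=-\ln(1+e^{-x})$, so that $V'=\sigma$. Any query is described by real numbers $v,u_0,\dots,u_k$, all zero at the base cost $c$. A commuter avoids the bypass with probability
$$\sigma\Big(v+\sum_jV(x_j+u_j)-z\Big).$$
She then takes each $a_j$ independently with probability $\sigma(x_j+u_j)$. A toll $y$ at a junction corresponds to $v=y$ and $u=0$.

*Two populations.* Let $\varphi$ be the standard Gaussian density. Let $\chi$ be the self-convolution of a smooth even bump, scaled to have support in $[-1,1]$ and $\chi(0)=1$. Then $\chi(z)=\mathbb Ee^{\mathrm izX}$ for a random variable $X$ with all moments finite. Put $\psi=\chi(\cdot/L)*\varphi$. Let $\mu_+$ and $\mu_-$ be the positive and negative parts of the signed measure
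$$\nu=-e^{-2L}\,\psi'(z)\,dz\prod_{j=0}^k\sin(Lx_j)\varphi(x_j)\,dx_j .$$
They have equal mass, at most $Ce^{-2L}$. We have $\sigma(x)\le e^{-\gamma x}$ and $\int e^{\gamma z}|\psi'(z)|dz\le Ce^{L}$. So the left side of (3) is at most $Ce^{-L}e^{-\gamma y}$ for both populations, and $\mu_\pm\in\mathcal P$ for large $L$.

Set $\xi=X/L$ and $\varpi(\xi)=e^{-\xi^2/2}\pi\xi/\sinh(\pi\xi)$. Integration by parts and the characteristic function of the logistic law give
$$-\int\sigma(x-z)\psi'(z)\,dz=\mathbb E\big[\varpi(\xi)e^{\mathrm i\xi x}\big].$$
Define
$$\mathcal J(\xi,u)=\int e^{\mathrm i\xi V(x+u)}\sin(Lx)\varphi(x)\,dx,$$
and define $\mathcal I(\xi,u)$ in the same way with an extra factor $\sigma(x+u)$. The differences between $\mu_+$ and $\mu_-$ are then
$$\begin{aligned}
\text{in }f_P(c):&\quad e^{-2L}\,\mathbb E\big[\varpi(\xi)\,\mathcal I(\xi,0)^{k+1}\big],\\
\text{in }w_{a_j}:&\quad e^{-2L}\,\mathbb E\Big[\varpi(\xi)e^{\mathrm i\xi v}\,\mathcal I(\xi,u_j)\prod_{l\ne j}\mathcal J(\xi,u_l)\Big].
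\end{aligned}\tag{7}$$
For the count on $b_j$, replace $\mathcal I$ by $\mathcal J-\mathcal I$ in the second line. For the bypass, replace it by $-\mathcal J$.

*Claim.* For all real $\xi$ and $u$, with $\Gamma=Ce^{C|\xi|}e^{-\pi L}$,
$$|\mathcal I(\xi,u)|\le\Gamma,\qquad|\mathcal J(\xi,u)|\le\Gamma\,\big(|\xi|/L+e^{-L}\big),$$
$$\big|\mathcal I(\xi,0)+2\pi\varphi(\mathrm i\pi)e^{-\pi L}\big|\le\Gamma\,\big(|\xi|\ln L+e^{-L}\big).$$

*Proof of the claim.* Expand the sine into exponentials. By conjugation it suffices to treat $e^{\mathrm iLx}$. Substitute $x\mapsto x-u$.

The functions $\sigma$ and $V$ are analytic on the strip $0\le\operatorname{Im}x\le\pi+1$, slit upward from $\mathrm i\pi$. There $\operatorname{Im}V$ is bounded, because $V=x-\ln(1+e^x)$ for $\operatorname{Re}x<0$ and $V=-\ln(1+e^{-x})$ for $\operatorname{Re}x>0$. Move the contour to
$$x(t)=t+\mathrm i\big(\pi-1/L+\min\{|t|,1\}\big),\qquad t\in\mathbb R .$$
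On this contour,
$$|e^{\mathrm iLx}|=e^{1-\pi L-L\min\{|t|,1\}},\qquad|\varphi(x-u)|\le C\varphi(t-u),\qquad|e^{\mathrm i\xi V}|\le e^{C|\xi|}.$$
For $|t|\ge1$, $\sigma$ is bounded, so that part contributes at most $\Gamma e^{-L}$ to each integral considered here. For $|t|\le1$ we have $|\sigma|\le CL$, which gives the first bound.

Since $V'=\sigma$, we have $|V(x(t))-V(x(0))|\le CL|t|$ for $|t|\le1$. In $\mathcal J$, subtract the constant $e^{\mathrm i\xi V(x(0))}$ from $e^{\mathrm i\xi V}$. The constant contributes at most $e^{C|\xi|}e^{-L^2/2}$. The remainder is at most $C|\xi|e^{C|\xi|}L|t|$ on $|t|\le1$, and $\int L|t|e^{-L|t|}dt=2/L$. This gives the second bound.

Next, $|V(x(0))|\le C\ln L$. Hence $|e^{\mathrm i\xi V}-1|\le C|\xi|e^{C|\xi|}(\ln L+L|t|)$ on $|t|\le1$, and
$$|\mathcal I(\xi,0)-\mathcal I(0,0)|\le\Gamma\big(|\xi|\ln L+e^{-L}\big).$$
For $\xi=0$, move the contour to $\operatorname{Im}x=2\pi$. It crosses the pole of $\sigma$ at $\mathrm i\pi$, which has residue $-1$. So $\mathcal I(0,0)=-2\pi\varphi(\mathrm i\pi)e^{-\pi L}+O(e^{-2\pi L})$, and the claim follows.

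*Conclusion.* Put $\eta=e^{-(2+(k+1)\pi)L}$. The function $\varpi(\xi)e^{C|\xi|}$ is bounded, and $\mathbb E|\xi|^k\le CL^{-k}$. By (7) and the claim, every count differs between the two populations by at most $C\eta L^{-2k}$, at every query.

As $L\to\infty$, we have $|\xi|\ln L\to0$ almost surely. By bounded convergence, the difference in $f_P(c)$ divided by $\eta$ tends to $(-2\pi\varphi(\mathrm i\pi))^{k+1}\ne0$.

Choose $L$ so that $\eta L^{-2k}=T^{-1/2}$. Then $L=\Theta(\ln T)$. By the chain rule, the Kullback–Leibler divergence between the two laws of any adaptive experiment is at most $C$. The Bretagnolle–Huber inequality [17, Theorem 14.2] states that the two error probabilities of any test then sum to at least $\frac12e^{-C}$. On one of $\mu_\pm$, any estimator therefore has expected error at least a constant times $\eta=L^{2k}/\sqrt T$. ∎

### F. Proof of Lemma 2

Write $m=|A|$ and $\varepsilon=3^{-m-3}$, and number the arcs $1,\dots,m$. On $D_\tau(y)$, the cost of each arc is the difference of the distances of its endpoints from $o$. Since costs are positive, $D_\tau(y)$ is acyclic, and every path in it extends to a cheapest route.

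Let $H$ have source $u$ and sink $v$. Fix distinct, internally disjoint $u$–$v$ paths $Q,Q'$ in $H$, and let $a^\ast$ be the first arc of $Q$. Let $\mathcal T$ be the set of types with $Q\cup Q'\subset D_\tau(y)$. For $\tau\in\mathcal T$, let $X_\tau$ be the union of the $u$–$v$ paths in $H\cap D_\tau(y)$. We need the mass of $\{\tau\in\mathcal T:X_\tau=H\}$.

*Step 1: Two queries give the mass $Z(S)$ of $\{\tau\in\mathcal T:X_\tau\subset S\}$, whenever $Q\cup Q'\subset S\subset H$.*

Define integer vectors as follows.

- $q^1$ is minus the sum of the indicators of the arcs leaving $u$ and of the arcs entering $v$.
- $q^2=\mathbf 1_{A\setminus H}$, $q^3=-\mathbf 1_{H\setminus S}$ and $q^4=\mathbf 1_{S\setminus(Q\cup Q')}$.
- $q^5_a=3^a$ for $a\ne a^\ast$, and $q^5_{a^\ast}$ is chosen so that $q^5(Q)=q^5(Q')$.

Post the two vectors $c(y)+\sum_{l=1}^5\varepsilon^lq^l\pm\varepsilon^6e_{a^\ast}$. Each $\|q^l\|_1$ is at most $3^{m+1}$. So among her cheapest routes at $c(y)$, each commuter minimizes $q^1,\dots,q^5,\pm e_{a^\ast}$ lexicographically.

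Suppose two routes tie under $q^5$, and let $z$ be the difference of their indicators. The vector $z-z_{a^\ast}(\mathbf 1_Q-\mathbf 1_{Q'})$ has integer entries in $[-2,2]$, vanishes at $a^\ast$, and is orthogonal to $q^5$. It is therefore zero.

After $q^5$, a type is thus left with one route, or with two that differ by exchanging $Q$ and $Q'$. The difference between the two counts on $a^\ast$ is the mass of the types left with two routes. All such types lie in $\mathcal T$.

For $\tau\in\mathcal T$, the minimizers of $q^1$ are the concatenations of an $o$–$u$ path, a $u$–$v$ path and a $v$–$d$ path in $D_\tau(y)$. The remaining criteria act on these three parts separately, and $q^2$ confines the middle part to $H$. If $X_\tau\not\subset S$, then $q^3$ eliminates both $Q$ and $Q'$. Otherwise $q^4$ leaves exactly $Q$ and $Q'$, which tie under $q^5$. The difference in counts is therefore $Z(S)$.

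*Step 2: Sparse inversion.*

Order the arcs of $H\setminus(Q\cup Q')$, and let $E_j$ consist of the first $j$. The distribution of $X_\tau\cap E_j$ over $\mathcal T$ has at most $K$ atoms. For $j=0$ it is given by $Z(H)$.

The atoms for $E_j$ leave at most $2K$ candidate atoms for $E_{j+1}$. For each candidate $W$, the number $Z(W\cup(H\setminus E_{j+1}))$ is the total mass of the candidates contained in $W$. These equations are triangular with unit diagonal, so they determine the masses. After at most $m$ rounds of at most $4K$ queries each, the distribution of $X_\tau$ is known. ∎

### G. Proof of Theorem 3

Line 1 of Algorithm 2 changes each cost difference between routes by less than one original unit. It therefore preserves each type's cheapest route $\rho_\tau$. After rescaling, costs are integers at most $U'=2^m(U+1)$, and
$$(c+\delta)\cdot z\ne0\qquad\text{for all nonzero }z\in\{0,\pm1\}^A.\tag{8}$$

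*Step 1: If $y$ is supported on $j$ nodes, then $\operatorname{cyc}(D_\tau(y))\le j$.*

Split each tolled node into two unconnected nodes, one for its incoming arcs and one for its outgoing arcs. An undirected cycle in the resulting graph gives a nonzero circulation $z\in\{0,\pm1\}^A$ on $D_\tau(y)$, with $\mathbf 1_i\cdot z=0$ at every tolled node $i$. Costs on $D_\tau(y)$ are differences of distances, so $(c(y)+\delta)\cdot z=0$. This contradicts (8). The split graph is thus a forest with at most $j$ additional nodes, which proves the bound.

*Step 2: The states of a type.*

The nodes common to all routes in $D_\tau(y)$ cut it into *pieces* in series. By Menger's theorem, each piece is a single arc or a block. Every arc of a block lies on an undirected cycle, since one source-sink path uses it and another does not.

Fix $a\in\rho_\tau$ and set $y^0=0$. Given $y^j$, let $H^j$ be the piece of $D_\tau(y^j)$ containing $a$, and let $R^j=\rho_\tau\cap H^j$. We call $(y^j,H^j,R^j)$ the $j$-th state of $\tau$.

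Stop if the sink $v$ of $H^j$ is her destination. Otherwise let $\lambda$ be the extra cost, at $y^j$, of her cheapest route avoiding $v$. This is a positive integer, and it is finite by Assumption 1. Set $y^{j+1}=y^j+\lambda e_v$.

All cheapest routes at $y^j$, including $\rho_\tau$, pass through $v$. They remain cheapest at $y^{j+1}$, where a route avoiding $v$ joins them. Hence $H^{j+1}$ is a block that strictly contains $H^j$ and has $v$ in its interior, so its cycle space is strictly larger.

By induction and Step 1, $\operatorname{cyc}(H^j)=j$, all other pieces are single arcs, and the $j$ tolled nodes are interior to $R^j$. In particular $j<|I|$. Since $\rho_\tau$ pays every toll, we also have $\lambda\le mU'$.

*Step 3: Every true child is generated.*

To process $(y,H,R)$, post costs
$$c(y)+\varepsilon\mathbf 1_{A\setminus R}+\varepsilon^2(3^b)_{b\in A}+x\mathbf 1_v,\qquad\tfrac12\le x\le mU'+\tfrac12,$$
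where $x$ is an odd multiple of $\varepsilon^2/2$.

As $x$ grows, each type switches at most once, from her unique best route through $v$ to her unique best route avoiding $v$. Let $z$ be the new indicator minus the old one. The switch occurs at
$$x=(c(y)+\delta)\cdot z+\varepsilon\,\mathbf 1_{A\setminus R}\cdot z+\varepsilon^2\sum_b3^bz_b .$$
This value is a multiple of $\varepsilon^2$ and determines $z$. Its nearest integer is the unperturbed threshold $\lambda$. Each jump of the count vector is therefore a positive multiple of a single $z$.

The total count on the arcs leaving $v$ is a nonincreasing step function of $x$ with at most $K$ jumps. Bisection finds them all with $O(K(m+\ln U))$ queries.

Suppose $(y,H,R)$ is the $j$-th state of $\tau$ and is not her last. The term $\varepsilon\mathbf 1_{A\setminus R}$ makes her old route $\rho_\tau$. Her vector $z$ is a circulation on $D_\tau(y^{j+1})$ that is not supported on $H$. Together with the cycles of $H$, it spans the cycle space of $H^{j+1}$. Therefore
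$$H^{j+1}=H\cup\operatorname{supp}z,\qquad R^{j+1}=R\cup\{b:z_b=-1\}.$$
So her next state is generated and kept.

*Step 4: The masses are correct.*

We show by induction that a kept triple $(y',H',R')$ at depth $j+1$ is the $(j+1)$-th state of $\tau$ if and only if $H'\subset D_\tau(y')$. The corresponding statement at depth zero is immediate, and so is the "only if" direction. Let $(y,H,R)$ be the parent, and suppose that $H'\subset D_\tau(y')$.

The path $R'$ extends to a cheapest route $\rho$ at $y'$, and $\rho$ pays every toll. Lowering the tolls to $y$ or to zero reduces its cost at least as much as that of any other route. So $\rho=\rho_\tau$, and $\rho$ is cheapest at $y$.

All source-sink paths of $H$ have equal cost at $y'$. None of them leaves $v$, so they also have equal cost at $y$. One of them is $R\subset\rho$, which gives $H\subset D_\tau(y)$. By induction, the parent is the $j$-th state of $\tau$.

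Since $H'$ is a block with $v$ in its interior, some cheapest route at $y'$ avoids $v$, while $\rho$ passes through it. Hence $y'=y^{j+1}$. The blocks $H'$ and $H^{j+1}$ each carry the whole $(j+1)$-dimensional cycle space of $D_\tau(y')$, so they are equal. It follows that $R'=R^{j+1}$.

*Step 5: Output and cost.*

By Steps 3 and 4, the mass that a state does not pass to its children belongs to those of its commuters whose destination is $v$. So $F_\rho$ is the mass of commuters whose route ends with $\rho$, and Line 3 returns $r_\rho$.

There are at most $K|I|$ pairs of a type and a starting arc on her route, and hence at most $K|I|^2$ states of positive mass. Each requires one bisection search and at most $K$ applications of Lemma 2. The total number of queries is
$$O\big(K|I|^2\,[K(m+\ln U)+K^2m]\big),$$
which is within the stated bound. All posted costs have $O(m+\ln U)$ bits. The remaining work consists of finding disjoint paths and solving triangular systems, and is polynomial. ∎
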